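# Regret of Single-Sample Fictitious Play in a Distributed Setting

Claude

*Autonomous unpublished manuscript*

***Abstract*—The paper studies the payoffs that players actually receive under distributed computationally efficient sampled fictitious play (D-CESFP). In this algorithm each player draws one sample per round and averages it into a utility estimate with weight $\rho(t)$. The sampling error is shown to provide guarantees that exact fictitious play lacks, and the exponent $2/3$ is shown to be the threshold for this effect. Let $\rho(t)=t^{-\beta}$. If $0<\beta<2/3$, regret is sublinear in every polymatrix game, on every connected communication graph. If $2/3<\beta<1$, regret is linear with positive probability in an explicit six-player game. With $\beta=1/2$, the equilibrium gap in every zero-sum polymatrix game is $O(t^{-1/4}\log^3t)$, and no $\beta\in(0,1)$ improves the exponent $1/4$. Exact fictitious play is known to have no such game-independent exponent.**

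***Index Terms*—Games, Distributed Learning, Fictitious Play, Regret, Rate of Convergence**

## I. Introduction

In fictitious play (FP) [1], each player repeatedly best responds to the empirical distribution of her opponents' actions. These distributions approach the set of Nash equilibria in potential games and in two-player zero-sum games.

This guarantee has two weaknesses. First, players may miscoordinate in every round and suffer linear regret while their empirical distributions converge [2], [3]. Second, convergence can be very slow. Following [4], [5], the recent work [6] constructs, for every $k\ge2$, a zero-sum game in which the equilibrium gap of FP is $\Theta(t^{-1/k})$.

Sampled FP [7] lowers the cost of FP by estimating utilities from samples. Computationally efficient sampled FP (CESFP) [8] needs only one sample per round, which it averages recursively with weight $\rho(t)$. Swenson, Kar and Xavier [9] gave a distributed version, D-CESFP, in which each player samples from her own consensus-based estimate of the empirical distribution. The analyses in [8], [9] show that the estimation error vanishes, so that the algorithm inherits the convergence of FP. They give neither a rate nor a regret bound.

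We ask whether the error can help: *for which weights does the single-sample approximation avoid the weaknesses of the algorithm it approximates?*

Deliberate perturbation of FP is known to remove regret [10]–[12], and so is random deletion of data [13], [14]. The closest result is that of Li and Tewari [14]. They obtain average regret $O(m^2\sqrt{\log\log t/t})$, with $m$ actions, for a player who draws a fresh random half of the entire history in every round. They also show that reusing the random choices can give linear regret against adaptive opponents. In D-CESFP each sample is reused for about $1/\rho(t)$ rounds, and the opponents do adapt to it. Existing regret bounds therefore do not apply.

Our main contribution is to locate how much reuse self-play can tolerate. In polymatrix games, regret is sublinear if $t\rho(t)^{3/2}/\log^3t\to\infty$ (Theorem 1). It can be linear if $t\rho(t)^{3/2}\sqrt{\log t}\to0$, even for weights admitted in [9] (Theorem 2). In zero-sum games, the best convergence exponent attainable with weights $t^{-\beta}$, $0<\beta<1$, is exactly $1/4$ (Theorems 1 and 3). The upper bound borrows two general ideas from online learning: smoothing the maximum function [15], and measuring stability by the distance between sampling laws [16].

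Sections II and III fix notation and recall the algorithm. Section IV states and proves the regret bound, using lemmas collected in Section V. Sections VI and VII give the examples that establish sharpness, and Section VIII concludes.

## II. Preliminaries

Let $N=\{1,\dots,n\}$ be the set of players. Player $i$ has $m_i\le m$ actions, identified with the vertices of her simplex $\Delta_i$ of mixed strategies. Write $\Delta^n:=\prod_i\Delta_i$. A game $\Gamma$ is a *polymatrix game* if its mixed utilities have the form
$$U_i(p)=\langle p_i,g_i(p)\rangle,\qquad g_i(p):=\sum_{j\ne i}B^{ij}p_j .$$
Let $\gamma_{ij}$ be the largest absolute entry of the matrix $B^{ij}$. In Sections IV and V, payoffs are scaled so that $\sum_j\gamma_{ij}\le1$. Every two-player game is a polymatrix game. So is the cognitive radio game of [9] when channel costs are affine.

Let $a(t)$ be the joint action in round $t$, let $q(t):=\frac1t\sum_{s\le t}a(s)$, and let $f(z):=\max_kz(k)$. The *regret* of player $i$ is
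$$R_i(T):=Tf\big(g_i(q(T))\big)-\sum_{t\le T}U_i(a(t)).$$
If $R_i(T)\le\epsilon T$ for all $i$, the empirical distribution of joint actions is an $\epsilon$-coarse correlated equilibrium.

The *equilibrium gap* is $\operatorname{Gap}(p):=\sum_i[f(g_i(p))-U_i(p)]$. It vanishes exactly at Nash equilibria. The game is *zero-sum* if $\sum_iU_i\equiv0$ (see [17]), and in that case
$$\operatorname{Gap}(q(T))=\frac1T\sum_iR_i(T).\tag{1}$$

Throughout, $\mathrm{KL}$ denotes relative entropy, and $C$ denotes an absolute constant that may change from line to line.

## III. Distributed Computationally Efficient Sampled FP

### A. Algorithm

The following is the algorithm of [9], with consensus matrix $W=(w_{ij})$.

*Initialize*

(i) Fix any $a(1)$. Set $q_j(0)$, the distribution estimates $\hat q^i_j(0)$, and the utility estimates $\hat U_i(0)\in\mathbb R^{m_i}$ to zero.

*Iterate* $(t\ge1)$

(ii) Player $i$ updates her estimate of $q_j(t)$ by
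$$\hat q^i_j(t)=\sum_lw_{il}\,\hat q^l_j(t-1)+nw_{ij}\big(q_j(t)-q_j(t-1)\big).$$
Let $p^i_j(t)$ be the Euclidean projection of $\hat q^i_j(t)$ onto $\Delta_j$.

(iii) She draws test actions $\xi^i_j(t)\sim p^i_j(t)$, $j\ne i$, and sets
$$\hat U_i(t)=(1-\rho(t))\hat U_i(t-1)+\rho(t)\,g_i(\xi^i(t)).$$

(iv) She plays an action $a_i(t+1)$ that maximizes $\hat U_i(t)$.

### B. Assumptions

**A.1.** *$W$ is symmetric, doubly stochastic, irreducible and aperiodic, and conforms to the communication graph.*

**A.2.** *$\rho(1)=1$, $\rho(t)$ is nonincreasing, and $t\rho(t)$ is nondecreasing.*

**A.3.** *Given the past, the test actions $\xi^i_j(t)$ are independent over all pairs $(i,j)$. Each player breaks ties by a fixed rule that depends only on $\hat U_i(t)$.*

By A.1, the spectral norm $\lambda$ of $W-\frac1n\mathbf 1\mathbf 1^\top$ is less than one. The network enters the analysis only through
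$$\kappa:=2n/(1-\lambda)^2.$$

## IV. Regret of D-CESFP

### A. Some Additional Definitions

Let $\mathcal F_t$ be generated by the test actions of rounds $1,\dots,t$. Unrolling step (iii) gives
$$\hat U_i(t)=\sum_{s\le t}\omega_{t,s}\,g_i(\xi^i(s)),\qquad \omega_{t,s}:=\rho(s)\prod_{r=s+1}^t(1-\rho(r)).$$
Interpolate the action counts $\nu_j(s):=sq_j(s)$ linearly between integers, and put $q_j(s):=\nu_j(s)/s$ for real $s\geq1$.

Fix a player $i$. For pure profiles $\zeta(1),\dots,\zeta(t)$ of her opponents, let $Z:=\sum_s\omega_{t,s}g_i(\zeta(s))$. Define
$$\Psi_t(p):=\mathbb Ef(Z),\quad\text{where the }\zeta_j(s)\sim p_j\text{ are independent}.$$
A map $\alpha$ from $(\zeta(1),\dots,\zeta(t))$ to actions of player $i$ is called *$\eta$-optimal* if $\langle\alpha,Z\rangle\ge f(Z)-\eta$ for all values of its arguments.

### B. Main Result

**Theorem 1.** *Let $\Gamma$ be a polymatrix game and assume **A.1**–**A.3**. For each $i\in N$ and $T\ge2$, with probability at least $1-2T^{-3}$,*
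$$\frac{R_i(T)}T\le C\sqrt m\left(\sqrt{\rho(T)}+\frac{n\log^3T+n^2\kappa\log T}{T\rho(T)^{3/2}}\right).\tag{2}$$

*Proof.* We first bound the regret of an idealized player whose samples are all fresh, and then compare her with the actual player.

Let $K:=\lceil2\log T/\rho(T)\rceil$. Since $R_i(T)\le2T$, we may assume $K+1<T$. Below, $t$ ranges over $K<t<T$, and $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_{t-K}]$.

Given $\mathcal F_{t-K}$, the action $a_i(t+1)$ is a fixed function $\alpha$ of player $i$'s own test actions in rounds $t-K+1,\dots,t$. By Lemma 1, the earlier rounds have total weight at most $T^{-2}$. Hence $\alpha$, viewed as a function of $t$ profiles that ignores the first $t-K$, is $4T^{-2}$-optimal. Let $b_t(p)$ be its mean when the arguments are drawn independently from $p$.

*Step 1: the idealized player.* On $(t,t+1)$ we have $q'(s)=(a(t+1)-q(s))/s$. Integrating the derivative of $s\Psi_t(q(s))$ and applying Lemma 3 gives
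$$(t+1)\Psi_{t+1}(q(t+1))-t\Psi_t(q(t))\le\int_t^{t+1}\big\langle b_t(q(s)),g_i(a(t+1))\big\rangle\,ds+e_t.\tag{3}$$
Here, with $k_j$ the action of player $j$ in round $t+1$,
$$e_t=\sqrt{m\rho(t)}+2\sum_{j\neq i}\gamma_{ij}\int_t^{t+1}\sqrt{\frac{s\rho(t)}{\nu_{jk_j}(s)}}\,ds+\frac{4nt}{T^2}.$$
By A.2, $s\rho(t)\le2T\rho(T)$ and $\sum_t\sqrt{\rho(t)}\le2T\sqrt{\rho(T)}$. The count $\nu_{jk_j}$ grows at unit rate on $(t,t+1)$, so
$$\sum_t\int_t^{t+1}\frac{ds}{\sqrt{\nu_{jk_j}(s)}}\le2\sum_k\sqrt{\nu_{jk}(T)}\le2\sqrt{mT}.$$
Therefore $\sum_te_t\le CT\sqrt{m\rho(T)}+2n$.

*Step 2: a common reference law.* Let $r^t\in\Delta^n$ and $D_t$ be as in Lemma 2, and note that $r^t$ is $\mathcal F_{t-K}$-measurable. Since $\alpha$ depends on only $K$ profiles, Lemma 2 and Pinsker's inequality give
$$\|b_t(q(s))-b_t(r^t)\|_1\le\sqrt{2KD_t},\qquad s\in[t,t+1].$$
Put $M_t:=\langle b_t(r^t)-a_i(t+1),\,g_i(a(t+1))\rangle$. Summing (3), and using $\Psi_T\ge f\circ g_i$, we obtain
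$$R_i(T)\le2(K+1)+\sum_t\big(e_t+\sqrt{2KD_t}+M_t\big).\tag{4}$$

*Step 3: decoupling the players.* Given $\mathcal F_{t-K}$, the variable $M_t$ is a function of all test actions in the last $K$ rounds, and $|M_t|\le2$. Suppose these test actions were drawn independently from $r^t$. Then the players' actions in round $t+1$ would be independent, and $M_t$ would have mean zero.

By the chain rule and Lemmas 1 and 2, the relative entropy of their true conditional law with respect to this product law is
$$\mathbb E_t\sum_{s=t-K+1}^t\sum_{l}\sum_{j\ne l}\mathrm{KL}\big(p^l_j(s)\,\|\,r^t_j\big)\le nK\,\mathbb E_tD_t.$$
Hence $|\mathbb E_tM_t|\le2\sqrt{2nK\,\mathbb E_tD_t}$.

Along each residue class of $t$ modulo $K$, the variables $M_t-\mathbb E_tM_t$ are bounded martingale differences. By Azuma's inequality and a union bound over the classes, their total is at most $C\sqrt{KT\log T}$ with probability at least $1-T^{-3}$.

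Combining these bounds with (4) and (5), we have with probability at least $1-2T^{-3}$
$$R_i(T)\le C\sqrt m\Big(T\sqrt{\rho(T)}+\sqrt{(n^2\kappa+\log T)KT}+n(K\log T)^{3/2}\Big).$$
The middle term is at most $T\sqrt{\rho(T)}+(n^2\kappa+\log T)K/\sqrt{\rho(T)}$. Since $K\le C\log T/\rho(T)$, this gives (2). □

### C. Discussion

By the Borel–Cantelli lemma, (2) holds almost surely for all large $T$. So if $\rho(t)\to0$ and $t\rho(t)^{3/2}/\log^3t\to\infty$, the empirical distribution of joint actions approaches the set of coarse correlated equilibria in every polymatrix game.

For $\rho(t)=t^{-\beta}$, the bounds on $\max_iR_i(T)/T$ are as follows. The lower bounds hold in the senses stated in Theorems 2 and 3.

| Exponent | Upper bound, every game | Lower bound, some game |
|---|---|---|
| $0<\beta<1/2$ | $T^{-\beta/2}$ | $T^{-\beta/2}$ |
| $\beta=1/2$ | $T^{-1/4}\log^3T$ | $T^{-1/4}$ |
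| $1/2<\beta<2/3$ | $T^{3\beta/2-1}\log^3T$ | $T^{-(1-\beta)/2}$ |
| $2/3<\beta<1$ | constant | constant |

The threshold has a simple interpretation. The utility estimate carries noise of size $\sqrt\rho$, and it lags the true utility by about $1/(t\rho)$. The noise masks the lag when $t\rho^{3/2}$ is large. The assumption of [9] admits all $\beta\in(1/2,1)$ and so includes both regimes. The value $\beta=0.6$ simulated there lies on the good side.

By (1), the upper bounds also apply to the gap in zero-sum games. In the games of [6] with $k\ge5$, D-CESFP with $\beta=1/2$ therefore converges polynomially faster than exact FP from the same initial action. The weights $\rho(t)=t^{-1/2}/(1+\frac12\log t)$ satisfy the assumption of [9] and also attain the exponent $1/4$.

Theorem 1 concerns self-play and makes no claim about arbitrary opponents. Algorithms that are perturbed by design, such as those of [11], have better rates.

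## V. Intermediate Results

Part (ii) of the first lemma is a tracking estimate of the type used in [9], [18].

**Lemma 1.** *Assume **A.1** and **A.2**.*

*(i) The weights $\omega_{t,s}$ sum to one and are nondecreasing in $s$. Moreover, $\sum_s\omega_{t,s}^2\le\rho(t)$ and $\sum_{s\le t-K}\omega_{t,s}\le e^{-K\rho(t)}$.*

*(ii) $\|p^i_j(t)-q_j(t)\|_\infty\le\kappa/t$.*

*Proof.* (i) The last $K$ weights sum to $1-\prod_{r=t-K+1}^t(1-\rho(r))$. This gives the first and last claims. By A.2, $1/\rho(s+1)\le(s+1)/(s\rho(s))\le1/\rho(s)+1$, which gives monotonicity. Hence $\omega_{t,s}\le\rho(t)$, and the bound on the squares follows.

(ii) By induction, $\hat q^i_j(t)=\sum_{s\le t}n(W^{t-s+1})_{ij}(q_j(s)-q_j(s-1))$. We have $|n(W^k)_{ij}-1|\le n\lambda^k$ and $\|q_j(s)-q_j(s-1)\|_2\le2/s\le2(t-s+1)/t$. Thus
$$\|\hat q^i_j(t)-q_j(t)\|_2\le\frac{2n}t\sum_{k\geq1}k\lambda^k\le\frac\kappa t.$$
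Projection does not increase this distance. □

**Lemma 2.** *For $K<t<T$, let $r^t_j\in\Delta_j$ be proportional to $\nu_j(t-K)+\kappa\mathbf 1$, and set*
$$\Lambda_t:=\sum_{j,k}\log\frac{\nu_{jk}(t+1)+\kappa}{\nu_{jk}(t-K)+\kappa},\qquad D_t:=\frac{2\kappa nm+2K\Lambda_t}{t-K}.$$
*If $s\in[t-K,t+1]$ and $p\in\Delta^n$ satisfies $\|p_j-q_j(s)\|_\infty\le\kappa/s$ for all $j$, then $\sum_j\mathrm{KL}(p_j\|r^t_j)\le D_t$. Furthermore, with probability at least $1-T^{-3}$,*
$$\sum_t\Big(\sqrt{nKD_t}+\sqrt{nK\,\mathbb E_tD_t}\Big)\le Cn\sqrt m\Big(\sqrt{\kappa KT}+(K\log T)^{3/2}\Big).\tag{5}$$

*Proof.* Let $d(x,y):=x\log(x/y)-x+y$. For any $c>0$,
$$\sum_kd\big(p_j(k),c\,r^t_j(k)\big)=\mathrm{KL}(p_j\|r^t_j)+c-1-\log c\ge\mathrm{KL}(p_j\|r^t_j).$$
Since $d$ is homogeneous, it follows that $\mathrm{KL}(p_j\|r^t_j)\le\frac1s\sum_kd(x_k,y_k)$, where $x_k=sp_j(k)$ and $y_k=\nu_{jk}(t-K)+\kappa$. By hypothesis, $y_k-2\kappa\le x_k\le\nu_{jk}(t+1)+\kappa$.

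If $x_k\le y_k$, then $d(x_k,y_k)\le y_k-x_k\le2\kappa$. Otherwise $d(x_k,y_k)\le(x_k-y_k)\log(x_k/y_k)$, with $x_k-y_k\le K+1$. Summing over $j$ and $k$ proves the first claim.

By telescoping, $\sum_t\Lambda_t\le B:=(K+1)nm\log(1+T)$ on every path. Put $Y_t:=\mathbb E_t\Lambda_t$ and $S:=\sum_tY_t$. Then $\mathbb E_t\sum_{u\ge t}Y_u\le B$, so successive conditioning gives
$$\mathbb ES^k\le k!\sum_{t_1\le\dots\le t_k}\mathbb E[Y_{t_1}\cdots Y_{t_k}]\le k!\,B^k.$$
This is the classical energy inequality. It implies $\mathbb Ee^{S/(2B)}\le2$, so $S\le CB\log T$ with probability at least $1-T^{-3}$.

By the Cauchy–Schwarz inequality, $\sum_t\sqrt{Y_t/(t-K)}\le\sqrt{S(1+\log T)}$, and similarly for $\Lambda_t$. Together with $\sum_t(t-K)^{-1/2}\le2\sqrt T$, this gives (5). □

**Lemma 3.** *Assume **A.2** and let $p\in\Delta^n$.*

*(i) $f(g_i(p))\le\Psi_{t+1}(p)\le\Psi_t(p)$.*

*(ii) Let $\alpha$ be $\eta$-optimal, with mean $b$ under $p$. Let $a$ be a pure profile whose actions $k_j$ satisfy $p_j(k_j)>0$. Then*
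$$\Psi_t(p)+\langle\nabla\Psi_t(p),a-p\rangle\le\langle b,g_i(a)\rangle+\sqrt{m\rho(t)}+2\sum_{j\ne i}\gamma_{ij}\sqrt{\frac{\rho(t)}{p_j(k_j)}}+nt\eta.$$

*Proof.* (i) The first inequality is Jensen's. By Lemma 1, the $k$ largest weights at time $t$ sum to $1-\prod_{r=t-k+1}^t(1-\rho(r))$, which is nonincreasing in $t$. So the weight vector at time $t$, padded with a zero, majorizes the one at time $t+1$. The second inequality follows because $\mathbb Ef(Z)$ is a symmetric convex function of the weights.

(ii) Let $\tilde p_j:=\sum_s\omega_{t,s}\zeta_j(s)$. Its $k$th entry has mean $p_j(k)$ and variance at most $\rho(t)p_j(k)$. Hence $\mathbb E\|\tilde p_j-p_j\|_1\le\sqrt{m\rho(t)}$, and
$$\Psi_t(p)\le\mathbb E\langle\alpha,Z\rangle+\eta\le\langle b,g_i(p)\rangle+\sqrt{m\rho(t)}+\eta.\tag{6}$$

Let $Z^{js}$ and $\alpha^{js}$ be obtained by replacing $\zeta_j(s)$ with $a_j$. Differentiating the product measure gives
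$$\langle\nabla\Psi_t(p),a-p\rangle=\sum_{j\ne i}\sum_s\mathbb E[f(Z^{js})-f(Z)].$$
By $\eta$-optimality,
$$f(Z^{js})-f(Z)\le\omega_{t,s}\langle\alpha^{js},B^{ij}(a_j-\zeta_j(s))\rangle+\eta.$$
Since $\alpha^{js}$ is independent of $\zeta_j(s)$,
$$\langle\nabla\Psi_t(p),a-p\rangle\le\sum_{j\ne i}\langle b^j,B^{ij}(a_j-p_j)\rangle+(n-1)t\eta,\tag{7}$$
where $b^j:=\sum_s\omega_{t,s}\mathbb E\alpha^{js}=\mathbb E[\alpha\,\tilde p_j(k_j)]/p_j(k_j)$. Finally,
$$\|b^j-b\|_1\le\mathbb E\left|\frac{\tilde p_j(k_j)}{p_j(k_j)}-1\right|\le\sqrt{\frac{\rho(t)}{p_j(k_j)}},$$
and $\|B^{ij}(a_j-p_j)\|_\infty\le2\gamma_{ij}$. Replace $b^j$ by $b$ in (7) and add (6). □

## VI. An Example With Linear Regret

### A. Setup

In this section and the next, actions and test actions are written as $\pm1$. Let $y(t)$ be the action vector and $X(t):=\sum_{s\le t}y(s)$. Lemma 1 has three consequences.

- The conditional mean of $\xi^i_j(t)$ is within $2\kappa/t$ of $X_j(t)/t$.
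- Call player $j$ *free* once she has used each action more than $\kappa$ times. From then on, any finitely many test actions $\xi^i_j(t)$ can be prescribed with positive probability.
- Suppose $\rho(t)\log t\to0$. By Azuma's inequality, almost surely, if $y_j$ is eventually constant then $\sum_s\omega_{t,s}\xi^i_j(s)$ tends to that constant.

For $\delta>0$, let $\Gamma_\delta$ be the six-player game with payoffs $u_i(y)=y_i(Hy)_i$, where
$$H=\begin{pmatrix}-P&-Q\\Q&-P\end{pmatrix},\quad P=\begin{pmatrix}0&\frac12&\delta-\frac12\\\frac12&0&\delta-\frac12\\\delta&0&0\end{pmatrix},\quad Q=\begin{pmatrix}\frac34&0&\frac14-\delta\\0&-\frac34&\frac74-\delta\\0&0&1-\delta\end{pmatrix}.$$
This is a polymatrix game because $H$ has zero diagonal. Note that $P\mathbf 1=\delta\mathbf 1$ and $Q\mathbf 1=(1-\delta)\mathbf 1$.

Two teams of three play an approximate game of matching pennies. The coefficients are chosen so that the lag makes teammates switch together, and a team that acts in unison pays a penalty of order $\delta$.

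### B. Result

**Theorem 2.** *There is a $\delta>0$ with the following property. Assume **A.1**–**A.3**, $t\rho(t)\to\infty$ and $t^2\rho(t)^3\log t\to0$. Then in $\Gamma_\delta$, from any initial action, with positive probability*
$$\liminf_{T\to\infty}\frac{R_3(T)+R_6(T)}T\ge\delta.$$

*Proof.* We rescale the process, find a region to which it keeps returning, and show that this region can be reached. Put $h:=1/\delta$.

*Step 1: rescaling.* Player $i$ plays the sign of
$$Z_i(t):=\sum_s\omega_{t,s}\sum_jH_{ij}\xi^i_j(s).$$
At the times $\tau_t:=\sum_{s\le t}\rho(s)$, define
$$x:=\rho(t)X(t),\qquad\chi:=t\rho(t)\sum_s\omega_{t,s}\frac{X(s)}s,\qquad z:=t\rho(t)Z(t).$$
On $[\tau_t,\tau_{t+1})$, interpolate $x$ and $\chi$ linearly, hold $z$ constant, and put $y:=y(t+1)$. By A.2,
$$\chi(\tau_{t+1})=\mu_t(1-\rho(t+1))\chi(\tau_t)+\rho(t+1)x(\tau_{t+1}),\qquad1\le\mu_t\le1+1/t,\tag{8}$$
and $\rho(t)/\rho(t+1)=1+O(1/t)$. Since $t\rho(t)\to\infty$, we have $\dot x=y+o(1)$ and $\dot\chi=x-\chi+o(1)$ as long as $(x,\chi)$ stays bounded.

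At time $\tau_t$,
$$(z-H\chi)_i=t\rho(t)\sum_s\omega_{t,s}\sum_jH_{ij}\big(\xi^i_j(s)-X_j(s)/s\big).$$
Fix a large $t_1$. The contribution of rounds $s\le t_1$ does not grow in magnitude after $t_1$, because $\mu_t(1-\rho(t+1))\le1$. The later rounds contribute a bias $O(t\rho(t)^2\log t)$, by Lemma 1, and a weighted sum of martingale differences. By Azuma's inequality, with conditional probability at least $1/2$ this sum is $O(t\rho(t)^{3/2}\sqrt{\log t})$ for all $t>t_1$. Both bounds tend to zero.

Suppose then that $\|z-H\chi\|_\infty\le\delta^3/2$ at a sufficiently late round. With conditional probability at least $1/2$, the relations
$$\dot x=y,\qquad\dot\chi=x-\chi,\qquad z=H\chi\tag{9}$$
hold from then on with errors at most $\delta^3$, as long as $\|(x,\chi)\|_\infty\le10h$. Also $y_i=\operatorname{sgn}z_i$ whenever $z_i\ne0$.

*Step 2: a trapping region.* In this step, implied constants are absolute. Split six-vectors by team, as $x=(x',x'')$. For $u\in\mathbb R^3$ put $u^\perp:=(u_1-u_3,u_2-u_3)$, and for a six-vector put $c^\perp:=(c'^\perp,c''^\perp)$. The matrix
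$$F:=\begin{pmatrix}0&0&1&0\\0&0&0&1\\-1&1&\frac32&0\\1&-1&0&-\frac32\end{pmatrix}$$
has characteristic polynomial $\mu^4-\mu^2/4$, hence spectral radius $1/2$. Fix a norm $\|\cdot\|_*$ on $\mathbb R^4$ in which $\|F\|_*\le3/4$.

Let $v:=x-\chi$. Let $\mathcal B$ be the set of states for which $c:=x+\frac h2\mathbf 1$ and $d:=c'_3-h$ satisfy
$$|d|\le1,\qquad|c''_3|\le\delta^2,\qquad\|c^\perp\|_*\le\delta,\qquad\|v-\mathbf 1\|_\infty\le\delta^2.$$
Start in $\mathcal B$, label the starting time $\tau=-h/2$, and assume (9) with errors at most $\delta^3$. Then $\dot v=y-v+O(\delta^3)$. With $c,d$ at their initial values, define $\theta:=\mathbf 1-Pc'-Qc''$. The row sums of $P$ and $Q$, and their third rows, give
$$\theta=O(\delta),\qquad\theta_3=-\delta d+O(\delta^2).$$

As long as $|\tau|\le2h/3$, $x'=(h-|\tau|)\mathbf 1+O(1)$ and $x''=\tau\mathbf 1+O(1)$, we have $z''=(h-|\tau|)\mathbf 1+O(1)>0$. So the second team plays $+1$ along the whole path described next.

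While the first team also plays $+1$, we have $x=c+\tau\mathbf 1+O(\delta^2)$ and $v=\mathbf 1+O(\delta^2)$. Hence
$$\chi=c+(\tau-1)\mathbf 1+O(\delta^2),\qquad z'=\theta-\tau\mathbf 1+O(\delta^2).\tag{10}$$
Let $\tau_*:=\|\theta\|_\infty+\delta=O(\delta)$. By (10), nobody switches before $-\tau_*$. On $[-\tau_*,\tau_*]$ we have $v=\mathbf 1+O(\delta)$ whatever is played, so (10) persists there. Thus player $i\le3$ changes from $+1$ to $-1$ within $O(\delta^2)$ of time $\theta_i$.

At time $\tau_*$, the first three entries of $H\chi$ are below $-\delta/2$. Afterwards, while the first team plays $-1$, we have $v'=(2e^{-\tau}-1)\mathbf 1+O(\delta)$. These three entries then have derivative $-Pv'-Qv''+O(\delta^3)=-\mathbf 1+O(\delta)$. So the first team keeps playing $-1$, and
$$x'=c'+2\theta-\tau\mathbf 1+O(\delta^2),\qquad x''=c''+\tau\mathbf 1+O(\delta^2).$$

End the phase when $x'_3$ falls to $h/2$, which happens at time $h/2+O(1)$. Apply the map $(u',u'')\mapsto(u'',-u')$ to all variables. It commutes with $H$, so it preserves the dynamics. The new coordinates satisfy $\bar c''_3=0$ and
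$$\bar d=x'_3+x''_3-h=(1-2\delta)d+O(\delta^2),$$
$$\bar c^\perp=\Big(c''^\perp,\ \big((2P-I)c'+2Qc''\big)^\perp\Big)+O(\delta^2)=Fc^\perp+O(\delta^2),$$
$$\bar v=\mathbf 1+O(e^{-h/4}+\delta^3).$$
For small $\delta$, the new state lies in $\mathcal B$. The phases therefore repeat forever, and the state stays within the bound required for (9).

*Step 3: regret.* Directly from $H$,
$$u_3(y)+u_6(y)=-\delta(y_1y_3+y_4y_6).$$
This equals $-2\delta$, except during a time $O(\delta)$ in each phase of length $h+O(1)$. A phase near round $t$ lasts $o(t)$ rounds, so $\rho$ varies within it by a factor $1+o(1)$. The average of $u_3+u_6$ over rounds is therefore eventually at most $-\delta$. Each player's best fixed action earns $|(HX(T))_i|\ge0$ in total, and the stated regret bound follows.

*Step 4: reaching $\mathcal B$.* If $y_3$ is eventually constant, then $y_6$ eventually equals it. If $y_6$ is eventually constant, then $y_3$ eventually equals its negative. So players 3 and 6 almost surely become free.

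In rows 2 and 5 of $H$, the absolute entries in columns 3 and 6 total $9/4-2\delta$, and the others total $5/4$. By prescribing test actions we can thus make players 2 and 5 use either action repeatedly, so that they become free. In rows 1 and 4 the free columns then total $5/4-2\delta$, against $3/4$. Hence all six players become free with positive probability.

All test actions can now be prescribed. Consider a target $Z_i^*(t)\in[-\frac12,\frac12]$ with increments $O(1/t)=o(\rho(t))$. Prescribe $\sum_jH_{ij}\xi^i_j(t)=\pm\sum_j|H_{ij}|$, with the sign of $Z^*_i(t)-Z_i(t-1)$. Since $\sum_j|H_{ij}|\ge1$, each round moves $Z_i$ in the direction of the target by between $\rho(t)/2$ and $C\rho(t)$. So the tracking error becomes, and remains, $O(\rho(t))$.

First take $Z^*(t)=-X(t)/(2t)$. Then $X_i$ moves toward zero whenever $|X_i|>Ct\rho(t)$. Hence $x$ and $z$ become $O(t\rho(t)^2)=o(1)$, and $\chi\to0$ by (8).

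Let $x^*:=(\frac h2\mathbf 1,-\frac h2\mathbf 1)$ and $\chi^*:=x^*-\mathbf 1$. This state is the center of $\mathcal B$, and $H\chi^*>0$. At an arbitrarily late time, switch to the target $z^*/(t\rho(t))$ for a rescaled duration $3h$. Here $z_i^*$ is a fixed continuous piecewise linear function on $[0,3h]$ running from $0$ to $(H\chi^*)_i$. It is negative until $5h/4$ if $i\le3$, or until $7h/4$ if $i\ge4$, and positive afterwards. At the end,
$$x=x^*+o(1),\qquad v=\mathbf 1+O(e^{-h})+o(1),\qquad z=H\chi^*+o(1).$$
For small $\delta$, this state lies in $\mathcal B$ and satisfies $\|z-H\chi\|_\infty\le\delta^3/2$. Only finitely many test actions were prescribed, so Steps 1–3 apply with positive probability. □

## VII. Examples Limiting the Rate of Convergence

The next result shows that noise limits the rate when $\beta\le1/2$, and lag limits it when $\beta>1/2$. In both cases the exponent is at most $1/4$.

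**Theorem 3.** *Let $n=2$ and $\rho(t)=t^{-\beta}$, and assume **A.1** and **A.3**.*

*(i) If $0<\beta<1$ and $u_1=-u_2=(y_1-\frac12)y_2$, then $\limsup_t t^{\beta/2}\operatorname{Gap}(q(t))\ge1/10$ almost surely.*

*(ii) If $1/2<\beta<1$ and $u_1=-u_2=y_1y_2$, then $\liminf_t t^{(1-\beta)/2}\operatorname{Gap}(q(t))\ge1/40$ with positive probability.*

*Proof.* Let $\xi_j(s)$ be the test action that represents player $j$, and let $S_j(t):=\sum_s\omega_{t,s}\xi_j(s)$. Generate test actions by thresholding independent uniform variables, which we include in $\mathcal F_t$. This couples them monotonically with samples of any other mean. In both games, player 1 plays the sign of $S_2$.

(i) Here $\operatorname{Gap}(q(t))\ge|X_2(t)|/(2t)+|X_1(t)/t-\frac12|$. Consider the event that the gap is eventually at most $\sqrt{\rho(t)}/10$. On this event, player 1 uses $-1$ with limiting frequency $1/4$. Also, eventually $\xi_2(s)\le\xi^+(s)$, where the $\xi^+(s)$ are independent with means $0.3\sqrt{\rho(s)}$.

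Let $S^+(t):=\sum_s\omega_{t,s}\xi^+(s)$. Uniformly for $k\le t^\beta\log^2t$, we have $\omega_{t,t-k}\sim\rho(t)(1-\rho(t))^k$, and the remaining weight is at most $e^{-\log^2t}$. By the central limit theorem, $S^+(t)/\sqrt{\rho(t)}$ tends in law to $\mathcal N(0.3,1/2)$. This limit is negative with probability greater than $0.3$.

Let $\phi$ be the supremum over $\epsilon>0$ of the upper density of $\{t:S^+(t)<-\epsilon\sqrt{\rho(t)}\}$. Finitely many samples contribute $o(\sqrt{\rho(t)})$ to $S^+(t)$. Hence $\phi$ is almost surely constant by Kolmogorov's zero–one law, and $\phi\ge0.3$ by the reverse Fatou lemma. On the event considered, player 1 then uses $-1$ with upper frequency at least $0.3>1/4$. So the event is null.

(ii) Player 2 plays the sign of $-S_1$, and $\operatorname{Gap}(q(t))=V(t)/t$ with $V:=|X_1|+|X_2|$. For large $T$ put
$$L:=T^\beta,\qquad K:=\lceil L\log^2T\rceil,\qquad D:=\lceil TL^{-1/2}\log T\rceil+2K.$$
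Since $1/2<\beta<1$, we have $D\log^3T=o(\sqrt{TL})$.

*Claim.* If $V(T)\ge\sqrt{TL}/10$, then with conditional probability $1-O(1/T)$ given $\mathcal F_T$, we have $V\ge\sqrt{TL}/20$ on $[T,2T]$ and $V(2T)\ge\sqrt{TL}/5$.

The claim suffices. As in Step 4 above, both players almost surely become free. Prescribing $\xi_2=+1$ then gives $V(T)\ge T/2$ with positive probability, for arbitrarily large $T$. Now apply the claim at $T,2T,4T,\dots$.

To prove the claim, apply Azuma's inequality to the last $K$ samples. With probability $1-O(1/T)$, for both $j$ and all $t\in[T+K,2T]$,
$$|X_j(t)|\ge D\ \Longrightarrow\ \operatorname{sgn}S_j(t)=\operatorname{sgn}X_j(t).\tag{11}$$
Under (11), $X$ moves clockwise along a level set of $V$ whenever it is outside the strips $|X_j|<D$.

Say that a *passage* begins at $t_0\in[T+K,2T-4D]$ if no passage is in progress and $X(t_0)$, up to a rotation by a multiple of $90^\circ$, equals $(x,2D)$ with $x\ge6D$. It lasts $4D$ rounds. By symmetry, consider the unrotated case, and put $t_*:=t_0+2D$. Under (11), $X_2(s)=t_*-s$ throughout the passage.

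Let $\xi^-(s)$ be the coupled independent samples with means $(t_*-s-2\kappa)/s$. For $|t-t_*|<D$ put
$$S^-(t):=\sum_{k<K}\omega_{t,t-k}\xi^-(t-k)-T^{-2}.$$
Let $\zeta_t:=1$ if $S^-(t)>0$ and $\zeta_t:=-1$ otherwise. Under (11), $y_1(t+1)\ge\zeta_t$. In the other rounds of the passage, player 1 plays $+1$ exactly $D+1$ times and $-1$ exactly $D$ times. So the passage changes $V$ by at least $\Theta:=\sum_{|t-t_*|<D}\zeta_t$.

We estimate $\Theta$ conditionally on $\mathcal F_{t_0}$. With $\ell:=t_*^\beta\ge L$ and $\epsilon:=D\log^2T/T$,
$$\omega_{t,t-k}=\ell^{-1}(1-1/\ell)^k(1+O(\epsilon)),\qquad k<K.$$
Note that $\epsilon D=o(L)$. Thus $S^-(t)$ has mean $(t_*-t+\ell+o(L))/t_*$ and standard deviation $\sigma(1+O(\epsilon))$, where $\sigma\asymp L^{-1/2}$ does not depend on $t$. Let $J:=\lfloor L/2\rfloor$, and let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem gives
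$$\mathbb E\zeta_t\ge2\Phi\Big(\frac{t_*-t+J}{t_*\sigma}\Big)-1-O(L^{-1/2}).$$
Since $2\Phi-1$ is odd, the main terms cancel in pairs when summed over $t$, except for $2J$ of them. Each of these has argument at least $D/(2t_*\sigma)$, which tends to infinity. The errors total $O(D/\sqrt L)=o(L)$. Hence $\mathbb E\Theta\ge L/2$.

Within each residue class modulo $K$, the $\zeta_t$ are independent. Hölder's inequality and Hoeffding's lemma give $\mathbb Ee^{-\vartheta(\Theta-\mathbb E\Theta)}\le e^{\vartheta^2KD}$. With $\vartheta:=L/(4KD)$, this yields $\mathbb Ee^{-\vartheta(\Theta-L/4)}\le1$.

Apply the maximal inequality for nonnegative supermartingales, with a union bound over the first passage of a run. With probability at least $1-1/T$, every run of $k$ consecutive passages satisfies
$$\sum\Theta\ge\frac{kL}4-\frac{2\log T}\vartheta=\frac{kL}4-o(\sqrt{TL}).\tag{12}$$
The first $K$ rounds and any incomplete passage change $V$ by $O(D)$. So, on (11) and (12), $V$ never falls by more than $o(\sqrt{TL})$ within $[T,2T]$. This proves the first assertion of the claim.

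Suppose $V(2T)<\sqrt{TL}/5$. Then $V\le\sqrt{TL}/4$ throughout $[T,2T]$. The time between the starts of consecutive passages equals the value of $V$ between them, so there are at least $(4-o(1))\sqrt{T/L}$ passages. Then (12) gives $V(2T)\ge(1-o(1))\sqrt{TL}$, a contradiction. □

## VIII. Conclusions

The sampling step of D-CESFP was introduced to save computation. We have shown that it also removes regret in polymatrix games, provided that old samples are forgotten fast enough. The critical weight is $t^{-2/3}$, up to logarithmic factors, on every connected network. In zero-sum games the weight $t^{-1/2}$ gives the convergence exponent $1/4$, which is the best possible among the weights $t^{-\beta}$, $0<\beta<1$.

Three questions remain open: the behavior at $\beta=2/3$, the exact worst-case exponent for $1/2<\beta<2/3$, and whether the failure in Theorem 2 can occur with two players.
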